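# PERIODIC SPLINES WITH THE SMALLEST SIDE LOBES

Claude

*Autonomous unpublished manuscript*

The kernel of the periodic smoothing spline with penalty $\int (g^{(\nu)})^2$ has saturation $2\nu$, but it approaches the Dirichlet kernel as $\nu$ grows. It is asked how far this can be avoided by another choice of differential operator. Let $\Lambda(\nu,m)$ be the infimum of the $L_1$ norm of the kernel over all constant coefficient operators of order at most $\nu$ that give saturation at least $2m$, the coefficients being scaled with the smoothing parameter. It is shown that $\Lambda(\nu,m)=(4/\pi^2)\log[\nu/(\nu-m+1)]+O(1)$ uniformly in $1\le m\le\nu$, and that $\Lambda(\nu,m)-1$ has exact order $(m/\nu)^2$ for $2\le m\le \nu/2$. For penalties that increase with frequency, the limit as $\nu\to\infty$ and $m/\nu\to\theta\in(0,1)$ is identified. For $n$ observations of a Gaussian series whose spectral density has smoothness $\beta<2m$, and with $\log\nu=o(\log n)$, the smallest maximal mean squared error of such a spline estimate has order $\Lambda(\nu,m)^{2/(2\beta+1)}n^{-2\beta/(2\beta+1)}$.

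AMS *subject classifications*. Primary 41A15, 62M15; secondary 41A10, 42A10.

*Key words and phrases*. Smoothing splines, saturation, Lebesgue constants, incomplete polynomials, spectral density estimation.

**1. Introduction.** Cogburn and Davis [2] represented the periodic smoothing spline as a convolution, and pointed out a conflict in the choice of its order $\nu$. A large $\nu$ gives a high order of bias (saturation), but it also produces the side lobes of the Dirichlet kernel. They called the situation paradoxical. Their theory allows a general differential operator $L$ in the penalty, but for lack of a reason to prefer another they used $L=d^\nu/dx^\nu$. This paper asks whether the lower order coefficients of $L$ can remove the side lobes, and how much saturation must be given up in exchange.

The answer is governed by the ratio of the saturation $2m$ to its largest possible value $2\nu$. The $L_1$ norm of the kernel can be kept bounded if, and only if, $m/\nu$ stays away from 1 (Section 3). For $2\le m\le\nu/2$ the smallest possible negative mass has order $(m/\nu)^2$ (Section 4). If the penalty increases with frequency, $\nu\to\infty$ and $m/\nu\to(k-1)/(k+1)$ for an integer $k\ge2$, then the smallest norm tends to the Lebesgue constant of the Dirichlet kernel with $k$ terms (Section 5). The consequences for spectral estimation are given in Section 6.

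Kernels and uniform bounds for splines of fixed order are treated by Silverman [16] and by Eggermont and LaRiccia [4]. Hall and Marron [6] discuss the choice of kernel order under integrated squared error, and Heckman and Ramsay [7] choose $L$ to suit a model for the function. Outside the class of splines, high saturation with bounded norm is provided by the de la Vallée Poussin means, which are the flat-top windows of Politis and Romano [11]. Their norms and minimal properties are studied in [10], [9] and [3], and the loss of positivity of band-limited reproducing kernels in [17]. Theorem 1 has the same form as Nikolskii's formula [10] for these norms. A spline window, however, is the reciprocal of a polynomial, and has neither a flat top nor compact support. The problem of minimizing its norm over $L$ does not appear to have been considered.

Throughout, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_p$ is the norm of $L_p(-\infty,\infty)$. The letters $c$ and $C$ denote positive constants, absolute unless otherwise stated, and $a\asymp b$ means $cb\le a\le Cb$.

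**2. Splines and their windows.** Let $P$ be a nonconstant real polynomial, $D=d/dx$ and $\lambda>0$. The continuous smoothing spline to a function $h$ of period $2\pi$ is the periodic $g$ minimizing

$$\int_{-\pi}^{\pi}(g-h)^2\,dx+\int_{-\pi}^{\pi}(P(D/\lambda)g)^2\,dx .$$

For $P$ monic of degree $\nu$, this is the spline of [2] with $L=\lambda^\nu P(D/\lambda)$, and every pair $L,\lambda$ arises in this way. It matters that $L$ varies with $\lambda$, since for fixed $L$ the kernel takes the shape belonging to $D^\nu$ as $\lambda\to\infty$ ([2], Section 3).

Define the *penalty* $Q$, the *window* $w$ and the *kernel* $t$ by

$$Q(y)=|P(iy)|^2,\qquad w(y)=\frac1{1+Q(y)},\qquad t(x)=\frac1{2\pi}\int_{-\infty}^\infty w(y)e^{ixy}\,dy .$$

The spline multiplies the $k$th Fourier coefficient of $h$ by $w(k/\lambda)$. It therefore equals

$$h\circledast s_\lambda(x)=\int_{-\infty}^\infty h(x-z/\lambda)\,t(z)\,dz, \tag{1}$$

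where $s_\lambda$ is the periodized version of $\lambda t(\lambda x)$.

Whenever $w$ is the Fourier transform of an integrable $t$, write $\|w\|_A=\|t\|_1$. This norm is unchanged by translations and changes of scale. The operator (1) has norm at most $\|w\|_A$ on the continuous periodic functions, and its norm tends to $\|w\|_A$ as $\lambda\to\infty$. By Lemma 3 of [2], the norm of the lattice spline tends to that of (1) as the lattice is refined. If $w(0)=1$, the negative part of $t$ has mass $(\|w\|_A-1)/2$. Thus $\|w\|_A$ measures the side lobes.

Every nonconstant, even, nonnegative polynomial is a penalty. When $Q(0)=0$, the saturation of $t$ in the sense of Shapiro [15] is the order of this zero. For integers $1\le m\le\nu$, let $\mathscr Q(\nu,m)$ be the set of penalties of degree at most $2\nu$ that are divisible by $y^{2m}$. Let $\mathscr Q_+(\nu,m)$ consist of those that increase on $[0,\infty)$. Put

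$$\Lambda(\nu,m)=\inf_{\mathscr Q(\nu,m)}\|w\|_A,\qquad \Lambda_+(\nu,m)=\inf_{\mathscr Q_+(\nu,m)}\|w\|_A .$$

Then $1\le\Lambda\le\Lambda_+$, and both are nondecreasing in $m$. The choice $Q=y^2$ gives $\Lambda_+(\nu,1)=1$. We always write

$$d=\nu-m,\qquad \delta=(d+1)/m .$$

Call $Q$ *normalized* if $Q(1)=1$ and $Q\le1$ on $[-1,1]$. A change of scale brings any member of $\mathscr Q(\nu,m)$ to this form.

Some classical inequalities will be needed. The Schwarz inequality and Parseval's relation give, for absolutely continuous $w$ with $w,w'\in L_2$,

$$\int_{|x|>X}|t|\,dx\le(\pi X)^{-1/2}\|w'\|_2,\qquad \|w\|_A\le C(\|w\|_2\|w'\|_2)^{1/2}. \tag{2}$$

The second of these is Carlson's inequality. Next, let $p$ be a polynomial of degree at most $r$. If $E$ is a subset of positive measure $|E|$ of an interval $I$, then Remez's inequality (see [1]) states that

$$\sup_I|p|\le(4|I|/|E|)^r\sup_E|p| . \tag{3}$$

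If $|p|\le1$ on $[-1,1]$, Bernstein's bound on ellipses gives $|p(z)|\le e^{r|z|}$ for complex $z$. If also $p$ is divisible by $z^j$, $1\le j\le r$, then Schwarz's lemma on the disc of radius $j/r$ yields

$$|p(z)|\le(er|z|/j)^j\qquad\text{for } |z|\le j/r . \tag{4}$$

The first lemma shows that an increasing penalty need not be followed beyond the point where its window has become small.

LEMMA 1. *If $Q\in\mathscr Q_+(\nu,m)$ and $b>0$, then*

$$\int_b^\infty w'(y)^2\,dy\le 8\nu(d+1)^2\,w(b)^2/b .$$

PROOF. Write $Q(y)=u^mR(u)$ with $u=y^2$, so that $R$ has degree at most $d$. Since $Q$ increases, on the interval $[(1-1/2\nu)u,\,u]$ we have

$$0\le R\le(1-1/2\nu)^{-m}R(u)\le2R(u).$$

Markov's inequality on this interval gives $u|R'(u)|\le8\nu d^2R(u)$. Hence $yQ'/Q\le16\nu(d+1)^2$. For $y\ge b$ it follows that $w'^2\le16\nu(d+1)^2b^{-1}w|w'|$, and integration completes the proof.

**3. Splines of nearly maximal saturation.** When $\delta$ is small, every window is close to the indicator $\chi$ of $[-1,1]$, however the free coefficients are chosen.

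LEMMA 2. *If $\delta\le\frac16$ and $Q\in\mathscr Q(\nu,m)$ is normalized, then $\|w-\chi\|_1\le C\delta$.*

PROOF. Write $Q(y)=y^{2m}R(y)$ and $r=2(d+1)=2m\delta$. Then $R\ge0$, $R(1)=1$, and $R$ has degree at most $r$.

On $[1-\delta,1]$ we have $R\le(1-\delta)^{-2m}\le e^{2r}$. For $1\le z\le1/\delta$, (3) with $I=[1-z\delta,1]$ gives

$$Q(1-z\delta)\le e^{-rz}(4z)^re^{2r}=(4ze^{2-z})^r .$$

For $z\ge6$ the right side is at most $4ze^{2-z}$. Since $Q\le 1$ on $[0,1]$, it follows that $\int_0^1(1-w)\le\int_0^1Q\le7\delta$.

For $j=0,1,\cdots$, let $E_j$ be the set of $y$ in $[1+j\delta,\,1+(j+1)\delta]$ at which $Q(y)\le y^m$. On this set $R\le(1+j\delta)^{-m}$. Applying (3) with $I=[1,1+(j+1)\delta]$, and using $R(1)=1$, we obtain

$$|E_j|\le4(j+1)\delta(1+j\delta)^{-1/(2\delta)}\le4(j+1)\delta(1+j/6)^{-3}.$$

Thus $\sum|E_j|\le C\delta$. At all other points of $[1,\infty)$ we have $w\le y^{-m}$, and $\int_1^\infty y^{-m}dy\le2\delta$. This proves the lemma.

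Under the same hypotheses it follows that $|t(x)-\sin x/(\pi x)|\le C\delta$ for every $x$. Consequently

$$\int_{|x|\le1/\delta}|t|\,dx=\frac4{\pi^2}\log\frac1\delta+O(1). \tag{5}$$

By (2), the rest of the integral is bounded provided $\|w'\|_2^2\le C/\delta$. A penalty with this property can be written down. For even $d$, let

$$q_j=3(d+1)^2\left[\frac1{(j+1)(j+2)}-\frac1{(d+2)(d+3)}\right],\qquad 0\le j\le d,$$

let $q_j=0$ for $j>d$, and put

$$Q(y)=\Phi(y^2),\qquad \Phi(u)=\sum_{j=0}^dq_j\binom\nu j(1-u)^ju^{\nu-j}. \tag{6}$$

Bernstein polynomials have been used to obtain flat filters, as in [12]. Here the Bernstein form is given to the penalty rather than to the window.

LEMMA 3. *For even $d$, the polynomial* (6) *belongs to $\mathscr Q_+(\nu,m)$. Its window satisfies $\|w'\|_2^2\le C\nu/(d+1)$, both before and after normalization.*

PROOF. Clearly $\Phi$ is divisible by $u^m$. For $j\le d$,

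$$q_j-q_{j+1}=\frac{6(d+1)^2}{(j+1)(j+2)(j+3)}=3(d+1)^2\int_0^1s^j(1-s)^2\,ds,$$

and

$$\Phi'(u)=\nu\sum_{j=0}^d(q_j-q_{j+1})\binom{\nu-1}j(1-u)^ju^{\nu-1-j}.$$

This is positive for $0<u\le1$. For $u>1$ it is a positive mixture of the sums $\sum_{j\le d}\binom{\nu-1}j(-z)^j$ with $z=s(1-1/u)\in[0,1)$. As $d$ is even, Taylor's formula shows that each such sum is at least $(1-z)^{\nu-1}$. Hence $Q\in\mathscr Q_+(\nu,m)$.

Now let $0\le u\le1$ and $x=\nu(1-u)$. Let $J$ and $J'$ be binomial with success probability $1-u$, and with $\nu$ and $\nu-1$ trials respectively. For every $j$ we have $1+q_j\ge(d+1)^2/[(j+1)(j+2)]$. By Jensen's inequality,

$$1+\Phi(u)=E(1+q_J)\ge(d+1)^2(x+2)^{-2}.$$

The expectation of $1/[(J'+1)(J'+2)(J'+3)]$ is at most $\frac16$. It is also at most $1/[\nu(\nu+1)(\nu+2)(1-u)^3]\le x^{-3}$, as is seen by comparison with the binomial probabilities for $\nu+2$ trials. Therefore

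$$\Phi'(u)\le C\nu(d+1)^2(x+2)^{-3}\le\frac{C\nu}{d+1}(1+\Phi(u))^{3/2}.$$

It follows that $|w'|\le C\nu/(d+1)$ on $[0,1]$. Since $w$ is monotone there, $\int_0^1w'^2\le C\nu/(d+1)$.

Finally, $Q(1)=q_0\ge(d+1)^2$, so Lemma 1 gives $\int_1^\infty w'^2\le8\nu/(d+1)^2$. Normalization replaces $w(y)$ by $w(ay)$ with $a\le1$, which does not increase $\|w'\|_2$.

THEOREM 1. *Uniformly in $1\le m\le\nu$,*

$$\Lambda(\nu,m)=\frac4{\pi^2}\log\frac\nu{\nu-m+1}+O(1),$$

*and the same formula holds for $\Lambda_+(\nu,m)$.*

PROOF. Suppose $\delta\le\frac16$, so that $m\ge6\nu/7$. The lower bound follows from (5). For even $d$, the upper bound follows from (5), Lemma 3 and the first inequality of (2) with $X=1/\delta$. For odd $d$, replace $m$ by $m+1$.

If $\delta>\frac16$, then $\nu/(d+1)<7$, and only the boundedness of $\Lambda_+$ has to be shown. For $\nu\ge6$, raise $m$ to the least value for which $\delta\le\frac16$. Then $\nu/(d+1)\le14$, and the preceding case applies. Only finitely many pairs have $\nu<6$.

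The class $\mathscr Q(\nu,\nu)$ contains only the multiples of $y^{2\nu}$. The kernels tabulated in [2] therefore have norm $(4/\pi^2)\log\nu+O(1)$. Giving up any fixed fraction of the saturation removes this growth. Giving up $o(\nu)$ of it does not, whatever operator is used.

**4. Nearly positive splines.** We now turn to small values of $m/\nu$, where the question is how little negative mass the kernel can have.

LEMMA 4. *For $2\le m\le\nu$, $\ \Lambda(\nu,m)-1\ge(m-1)^2/(64e^2\nu^2)$.*

PROOF. Let $Q\in\mathscr Q(\nu,m)$ be normalized, so that $Q/2\le1-w\le Q$ on $[0,1]$. Let $M\ge1$ be the maximum of $Q(y)/y^2$ on $[0,1]$, attained at $y_0$. Apply (4) to $Q(y)/(My^2)$ with $r=2\nu$ and $j=2m-2$. This gives

$$Q(y)\le My^2/4\qquad\text{for } |y|\le y_1=(m-1)/(2e\nu).$$

In particular $y_0>y_1$. Put $k=\lceil y_0/y_1\rceil$ and $y=y_0/k$, so that $y_1/2\le y\le y_1$. The function

$$\varphi(x)=(1-\cos xy)-k^{-2}(1-\cos kxy)$$

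lies between 0 and 2. Hence $\int\varphi t\ge-(\|w\|_A-1)$. On the other hand,

$$\int\varphi t=(1-w(y))-k^{-2}(1-w(y_0))\le My^2/4-My^2/2\le-y_1^2/16 .$$

The lemma follows.

For the opposite inequality, and again in Section 5, a spline window must be made to imitate a window of compact support. Call $W$ a *pattern* if it has the following properties:

(i) $W$ is even, continuously differentiable and nonincreasing on $[0,\infty)$, with $W(0)=1$ and $W=0$ on $[1,\infty)$.

(ii) $W$ is a positive multiple of $(1-y)^7$ on some interval $[y_0,1]$, $y_0<1$.

(iii) The function $G(y)=-(1-y^2)^8W'(y)/(yW(y)^2)$ extends continuously to $[-1,1]$.

Then $G$ is even and nonnegative, and $W\asymp(1-y)^7$ on $[0,1]$ with constants depending on $W$. Let $N=\lceil\nu^{2/3}\rceil$.

LEMMA 5. *Given a pattern $W$ and $B\ge0$, there is a constant $C=C(W,B)$ with the following property. Let $H$ be an even polynomial of degree at most $2(\nu-N)$, nonnegative on the real line and divisible by $y^{2m-2}$. Suppose that, for some $\varepsilon\ge0$ and $\tau>0$,*

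$$|H(y)-G(y)|\le\varepsilon+B(1+|y|/\tau)^{-4}\qquad\text{for } |y|\le1 . \tag{7}$$

*If $\kappa=\varepsilon+\tau^2+\nu^{-2}\le1/C$, then $\Lambda_+(\nu,m)\le\|W\|_A+C\kappa$.*

PROOF. Constants in this proof depend on $W$ and $B$. Let

$$S(y)=\sum_{j=0}^{N-1}\binom{j+7}7y^{2j},\qquad Q(y)=\int_0^ysH(s)S(s)\,ds+(y/2)^{2\nu}.$$

Then $Q\in\mathscr Q_+(\nu,m)$. We show that $\|w-W\|_A\le C\kappa$.

Put $b=1-\nu^{-1/2}$ and $\psi(y)=\tau(1+y/\tau)^{-3}$. The polynomial $S$ is a partial sum of the series for $(1-y^2)^{-8}$. Since $\binom{N+j+7}7\le\binom{N+7}7\binom{j+7}7$, on $[0,b]$ we have

$$0\le1-(1-y^2)^8S(y)\le\binom{N+7}7b^{2N}\le C\nu^{-2}.$$

Now $(1/W)'=yG(y)(1-y^2)^{-8}$, so (7) gives

$$|Q'-(1/W)'|\le C(\kappa+\psi)(1-y)^{-8}\qquad\text{on }[0,b].$$

We have $\int_0^\infty\psi\le\tau^2$, and $\psi\le8\tau^4$ for $y\ge\frac12$. Integration therefore yields $|1+Q-1/W|\le C\kappa(1-y)^{-7}\le C\kappa/W$. For small $\kappa$ this implies

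$$|w-W|\le C\kappa W\qquad\text{on }[0,b].$$

From the identity $w'-W'=-(Q'-(1/W)')w^2-(1/W)'(w^2-W^2)$ we then obtain

$$|w'-W'|\le C(\kappa+\psi)\qquad\text{on }[0,b].$$

Next, $w(b)\le2W(b)\le C\nu^{-7/2}$, and so $\int_b^\infty w'^2\le C\nu^{-4}$ by Lemma 1. Since $w(y)\le\min\{w(b),(2/y)^{2\nu}\}$ for $y\ge b$, also $\int_b^\infty w^2\le C\nu^{-4}$. The same two bounds hold for $W$ by (ii).

On $[0,b]$ write $w'-W'=g_1+g_2$, where $|g_1|\le C\psi$ and $|g_2|\le C\kappa$. Let $e_1(y)=-\int_{|y|}^bg_1$ for $|y|\le b$, and $e_1(y)=0$ otherwise. Then $|e_1(y)|\le C\tau^2(1+|y|/\tau)^{-2}$, so that

$$\|e_1\|_2\le C\tau^{5/2},\qquad\|e_1'\|_2\le C\tau^{3/2}.$$

By (2), $\|e_1\|_A\le C\tau^2$. The remainder $e_2=w-W-e_1$ satisfies $\|e_2\|_2+\|e_2'\|_2\le C\kappa$, and (2) gives $\|e_2\|_A\le C\kappa$. This completes the proof.

THEOREM 2. *Uniformly in $2\le m\le\nu$,*

$$\Lambda(\nu,m)-1\asymp\Lambda_+(\nu,m)-1\asymp\log\frac{\nu^2}{\nu^2-(m-1)^2}.$$

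*In particular, both quantities have exact order $(m/\nu)^2$ for $2\le m\le\nu/2$.*

PROOF. When $(m-1)/\nu$ is close enough to 1, the assertion follows from Theorem 1. When this ratio is bounded away from 0 and 1, all three quantities lie between positive constants, by Theorem 1 and Lemma 4. In view of Lemma 4, it remains to show that $\Lambda_+\le1+C(m/\nu)^2$ when $m/\nu$ is less than a small constant. In that case $\nu$ is large.

Let $W$ be the eightfold convolution of the indicator of $[-\frac18,\frac18]$, divided by its value at 0. Its kernel is a positive multiple of $(\sin(x/8)/x)^8$, so $\|W\|_A=1$. This B-spline has six continuous derivatives, $W''(0)<0$, $W'<0$ on $(0,1)$, and $W$ is a multiple of $(1-y)^7$ on $[\frac34,1]$. Thus $W$ is a pattern, and $G$ is positive and twice continuously differentiable on $[-1,1]$. By Jackson's theorem there is an even polynomial $p$ of degree at most $\nu/4$ with $|p^2-G|\le C\nu^{-2}$ on $[-1,1]$.

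Let $r$ be the largest odd integer with $8mr\le\nu$, and let $T_r$ be the Chebyshev polynomial of degree $r$. Put

$$U(y)=\left(\frac{T_r(y)}{ry}\right)^2,\qquad\phi(z)=\sum_{j=0}^m\binom{2m}jz^j(1-z)^{2m-j}.$$

Then $U$ is an even polynomial with $U(0)=1$, and $0\le U\le\min\{1,(ry)^{-2}\}$ on $[-1,1]$. The polynomial $\phi$ is divisible by $(1-z)^m$. If $J$ is binomial with $2m$ trials and success probability $z\in[0,1]$, then

$$0\le1-\phi(z)=\Pr(J>m)\le\frac{EJ(J-1)}{m(m+1)}\le4z^2 .$$

Take $H=[p\,\phi(U)]^2$. This polynomial is even, nonnegative and divisible by $y^{4m}$. Its degree is at most $\nu/2+8mr\le2(\nu-N)$. On $[-1,1]$,

$$|H-G|\le C\nu^{-2}+C\min\{1,(ry)^{-4}\}.$$

So (7) holds with $\varepsilon=C\nu^{-2}$, $\tau=1/r\le Cm/\nu$ and an absolute $B$. Lemma 5 gives the result.

**5. Limiting constants.** For increasing penalties the intermediate range can be described exactly. Given $0<\theta<1$, let $\mathscr W(\theta)$ be the class of even continuous functions that are nonincreasing on $[0,\infty)$, equal to 1 on $[0,\theta]$ and equal to 0 on $[1,\infty)$. Put

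$$V(\theta)=\inf_{W\in\mathscr W(\theta)}\|W\|_A,\qquad\ell_k=\frac1\pi\int_0^\pi\left|\frac{\sin kx}{\sin x}\right|dx .$$

Thus $\ell_k$ is the Lebesgue constant of the Dirichlet kernel with $k$ terms.

Two theorems on incomplete polynomials will be used. Say that a sequence $p_r$ has *type* $\theta$ if $p_r(u)$ is a linear combination of the powers $u^j$ with $\theta r\le j\le r$.

(I) (Lorentz [8].) A sequence of type $\theta$ that is uniformly bounded on $[0,1]$ tends to 0 uniformly on $[0,a]$, for each $a<\theta^2$.

(II) (Saff and Varga [14], von Golitschek [5]; see also [13], Chapter VI.) Every continuous function on $[0,1]$ that vanishes on $[0,\theta^2]$ is the uniform limit of a sequence $p_1,p_2,\cdots$ of type $\theta$.

The next lemma is a familiar consequence of Poisson summation. The resulting evaluation of $V$ is a minimal property of the de la Vallée Poussin kernel, of the kind studied in [3].

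LEMMA 6. *Let $W$ have compact support and $\|W\|_A<\infty$. Let $W_h$ be its piecewise linear interpolant at the points $y_j=y_0+jh$. Then*

$$\|W_h\|_A=\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_jW(y_j)e^{ijx}\Big|\,dx\le\|W\|_A .$$

PROOF. We may take $y_0=0$ and $h=1$. The function $\sigma(x)=(2\pi)^{-1}\sum W(j)e^{ijx}$ is the periodization of the kernel of $W$, which gives the inequality. The kernel of $W_h$ is $\sigma(x)(\sin(x/2)/(x/2))^2$. The translates of the last factor by multiples of $2\pi$ sum to 1, which gives the equality.

THEOREM 3. *If $\nu\to\infty$ and $m/\nu\to\theta\in(0,1)$, then $\Lambda_+(\nu,m)\to V(\theta)$. Moreover,*

$$V\left(\frac{k-1}{k+1}\right)=\ell_k,\qquad k=2,3,\cdots .$$

PROOF. We first prove the lower bound. By (I), applied with $u=y^2$ and types slightly less than $\theta$,

$$\sup\{Q(a)/Q(1):Q\in\mathscr Q_+(\nu,m)\}\to0$$

for each $a\in(0,\theta)$. We can therefore choose $a_\nu\uparrow\theta$ so slowly that the supremum $\varepsilon_\nu$ corresponding to $a=a_\nu$ still tends to 0.

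Take $Q_\nu\in\mathscr Q_+(\nu,m)$ with $\|w_\nu\|_A\le\Lambda_+(\nu,m)+1/\nu$. These norms are bounded by Theorem 1. Change the scale so that $Q_\nu(1)=\varepsilon_\nu^{-1/2}$. Then $Q_\nu(a_\nu)\le\varepsilon_\nu^{1/2}$, so $w_\nu\to1$ on $[0,\theta)$ and $w_\nu\to0$ on $[1,\infty)$.

Any subsequence has a further subsequence along which the monotone functions $w_\nu$ converge pointwise and the measures $t_\nu\,dx$ converge weak* to a finite signed measure $\mu$. Integration against Schwartz functions shows that the Fourier transform $W$ of $\mu$ equals $\lim w_\nu$ almost everywhere. Since $W$ is continuous, it belongs to $\mathscr W(\theta)$. Since it has compact support, $\mu$ has a density. Hence $V(\theta)\le\|W\|_A\le\liminf\|w_\nu\|_A$ along this subsequence, and so $\liminf\Lambda_+\ge V(\theta)$.

For the upper bound, let $W_0\in\mathscr W(\theta)$ have finite norm, and let $\eta>0$. Interpolate $W_0$ linearly at the multiples of $h=\theta/j$, where $j$ is a large integer. By Lemma 6 this does not increase the norm. Raise the values at $\pm(\theta+h)$ to 1, and lower the values at the outermost nodes in $(-1,1)$ to 0. A triangular function of height 1 has norm 1, and $W_0$ is continuous. So for large $j$ these changes add less than $\eta$ to the norm. We obtain a polygon $W_1\in\mathscr W(\theta')$, where $\theta'=\theta+h$.

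On $[0,1]$, approximate $-W_1'$ in $L_2$ by a continuous nonnegative function that has integral 1, vanishes on $[0,\theta']$, and is a positive multiple of $(1-y)^6$ near 1. Integrating, and using (2), we obtain a pattern $W\in\mathscr W(\theta')$ with $\|W\|_A\le\|W_0\|_A+2\eta$. Its function $G$ vanishes on $[0,\theta']$.

By (II) there is a sequence $p_r(u)$ of type $\theta'$ converging uniformly to $G(u^{1/2})^{1/2}$ on $[0,1]$. Take $H(y)=p_r(y^2)^2$ with $r=\lfloor(\nu-N)/2\rfloor$. The zero of $H$ at the origin has order at least $4\theta'r$, which exceeds $2m$ for large $\nu$. Lemma 5 applies with $B=0$, $\tau=1/\nu$ and $\varepsilon\to0$. It gives $\limsup\Lambda_+\le\|W_0\|_A+2\eta$, and the first assertion follows.

Finally, let $\theta=(k-1)/(k+1)$, and apply Lemma 6 with $y_0=-\theta$ and $h=2/(k+1)$. Every $W\in\mathscr W(\theta)$ equals 1 at $k$ consecutive nodes and 0 at all the others. Its interpolant is the trapezoid in $\mathscr W(\theta)$, and this has norm $\ell_k$. Hence $V(\theta)=\ell_k$.

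TABLE 1
*Limiting values of $\Lambda_+(\nu,m)$*

| $\lim m/\nu$ | $1/3$ | $1/2$ | $3/5$ | $2/3$ |
|---|---|---|---|---|
| $k$ | 2 | 3 | 4 | 5 |
| $\ell_k$ | 1.273 | 1.436 | 1.552 | 1.642 |

The first two entries are $4/\pi$ and $\frac13+2\sqrt3/\pi$. Thus, at half the maximal saturation, the best increasing penalty gives in the limit exactly the norm of the classical de la Vallée Poussin mean. Monotonicity of $Q$ is used in the lower bound of Theorem 3, and we have not proved that $\Lambda$ has the same limit as $\Lambda_+$. The lower bounds in Theorems 1, 2 and 4 hold without this restriction.

**6. Estimation of a spectral density.** Let $X_1,\cdots,X_n$ be observations of a stationary Gaussian sequence with mean 0, covariances $\rho_k$ and continuous spectral density $f(\omega)\sim\sum\rho_ke^{ik\omega}$. The spline to the periodogram is

$$f^*(\omega)=\sum_{|k|<n}w(k/\lambda)\hat\rho_ke^{ik\omega},\qquad\hat\rho_k=\frac1n\sum_{j=1}^{n-|k|}X_jX_{j+|k|}.$$

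Its expectation is $f_n\circledast s_\lambda$, where $f_n$ is the Fejér mean of $f$.

Theorem 2 has a direct meaning here. Let $\eta=(\|w\|_A-1)/2>0$. By (1),

$$Ef^*\ge(1+\eta)\min f-\eta\max f .$$

So $Ef^*\ge0$ whenever $\max f/\min f\le(1+\eta)/\eta$. No larger ratio $\rho$ has this property for all $n$ and $\lambda$. To see this, choose an even continuous $g$ with $1\le g\le\rho$ and $\int gt<0$, and put $f(\omega)=g(\lambda\omega)$ on $[-\pi,\pi]$. Then $Ef^*(0)<0$ if first $\lambda$ and then $n$ is taken large. Hence the supremum of the safe ratios over $\mathscr Q(\nu,m)$ is $(\Lambda+1)/(\Lambda-1)$ for $m\ge2$. This has order $(\nu/m)^2$ when $2\le m\le\nu/2$.

The side lobes also affect the rate of convergence. For $\beta>0$, let $\mathscr F_\beta$ be the class of spectral densities $f\le2$ that, for every integer $M\ge1$, are within $M^{-\beta}$ in supremum norm of a trigonometric polynomial of degree less than $M$. By the theorems of Jackson and Bernstein this is, up to constants, a Hölder–Zygmund ball of order $\beta$. Let

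$$R_n(Q,\lambda)=\sup_{f\in\mathscr F_\beta}\ \sup_\omega E(f^*(\omega)-f(\omega))^2 .$$

THEOREM 4. *Fix $\beta>0$. Let $m=m_n$ and $\nu=\nu_n$ satisfy $\beta/2<m\le\nu$ and $\log\nu=o(\log n)$. Then, for all large $n$,*

$$\inf_{Q\in\mathscr Q(\nu,m),\ \lambda>0}R_n(Q,\lambda)\asymp\Lambda(\nu,m)^{2/(2\beta+1)}\,n^{-2\beta/(2\beta+1)},$$

*with constants depending only on $\beta$. This order is attained by an increasing penalty that depends only on $\nu$ and $m$.*

PROOF. Constants may now depend on $\beta$. Write $\Lambda=\Lambda(\nu,m)$, and note that $\Lambda\le C\log n$. By absorbing a factor into $\lambda$, we may take $Q$ normalized.

We have $f^*(\omega)=n^{-1}X^{\mathsf T}\Gamma X$, where $\Gamma_{jl}=w((j-l)/\lambda)\cos(j-l)\omega$. If $\Sigma$ is the covariance matrix of $X$, the variance is $2n^{-2}\operatorname{tr}(\Gamma\Sigma)^2$. The eigenvalues of $\Sigma$ are at most 2, so

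$$\operatorname{Var}f^*(\omega)\le\frac8n\sum_kw(k/\lambda)^2 . \tag{8}$$

*Upper bound.* If $\nu<6$, raise $m$ to $\nu$ and take $Q=y^{2\nu}$. Otherwise raise $m$, if necessary, to the least value for which $\delta\le\frac16$ and $d$ is even, and take the normalized form of (6). In both cases $m\ge6\nu/7$, and the results of Section 3 give $\|w\|_A\le C\Lambda$ and $\|w\|_1\le C$. Since $w$ is monotone on $[0,\infty)$, (8) is at most $C\lambda/n$ for $\lambda\ge1$.

By (4), $|Q(z)|\le\frac12$ for complex $|z|\le\frac18$. Hence $1-w(z)=\sum_{j\ge2m}c_jz^j$ with $|c_j|\le8^j$. If $T$ is a trigonometric polynomial of degree at most $M\le\lambda/16$, Bernstein's inequality gives

$$\|T-T\circledast s_\lambda\|\le\sum_{j\ge2m}|c_j|(M/\lambda)^j\|T\|\le2(8M/\lambda)^{2m}\|T\| .$$

Any $f\in\mathscr F_\beta$ is a sum of trigonometric polynomials $T_0,T_1,\cdots$, where $T_i$ has degree less than $2^i$ and norm at most $C2^{-i\beta}$. Use the last inequality when $2^i\le\lambda/16$, and the bound $(1+\|w\|_A)\|T_i\|$ otherwise. Since $2m>\beta$, summation gives

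$$\|f-f\circledast s_\lambda\|\le C\Lambda\lambda^{-\beta}.$$

The classical estimate $\|f-f_n\|\le Cn^{-\min(\beta,1)}\log n$ (see [18]) shows that replacing $f$ by $f_n$ adds $o(n^{-\beta/(2\beta+1)})$ to the bias. The choice $\lambda^{2\beta+1}=\Lambda^2n$ now gives the upper bound.

*Lower bound.* Let $Q\in\mathscr Q(\nu,m)$ and $\lambda$ be arbitrary. The $k$th Fourier coefficient of $Ef^*$ is $v_k\rho_k$, where $v_k=(1-|k|/n)_+\,w(k/\lambda)$. Taking $f=1$ and $\omega=0$ in the variance formula gives

$$R_n\ge\frac2n\sum_kv_k^2 . \tag{9}$$

Let $K$ be the least positive integer with $v_K\le\frac12$. Then (9) gives $R_n\ge K/(2n)$. The bias at 0 for $f=1+K^{-\beta}\cos K\omega$ gives $R_n\ge K^{-2\beta}/4$. Hence $R_n\ge cn^{-2\beta/(2\beta+1)}$. By Theorem 1 this suffices unless $\delta$ is less than a small constant, as we now assume.

The polynomial $Q$ has at most $2d+1$ distinct critical points, so $w-\chi$ has total variation at most $2d+4\le C\delta\nu$. Comparing sum with integral, we obtain from Lemma 2

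$$\sum_k|w(k/\lambda)-\chi(k/\lambda)|\le C\delta(\lambda+\nu). \tag{10}$$

If $\lambda<\nu$, then (10) implies $K\le C\nu$, and so $R_n\ge c\nu^{-2\beta}$. If $\lambda>n/\nu$, then $v_k\ge\frac14$ for $|k|\le n/\nu$, and (9) gives $R_n\ge c/\nu$. As $\log\nu=o(\log n)$, both bounds are stronger than required.

Suppose then that $\nu\le\lambda\le n/\nu$. By (9), $R_n\ge c\lambda/n$. Since $\lambda/n\le1/\nu\le\delta$, (10) gives $\sum|v_k-\chi(k/\lambda)|\le C\delta\lambda$. With $M=\lfloor\lambda\rfloor$, consider the Fejér polynomial

$$g(\omega)=\sum_{\delta\lambda\le j\le M}\frac{\cos(M-j)\omega-\cos(M+j)\omega}j=2\sin M\omega\sum_{\delta\lambda\le j\le M}\frac{\sin j\omega}j .$$

It is even, has degree at most $2\lambda$, and satisfies $\|g\|\le C$ and $g(0)=0$. Thus $f=1+c\lambda^{-\beta}g$ belongs to $\mathscr F_\beta$ for a suitable $c$. The bias at 0 is $c\lambda^{-\beta}$ times

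$$\sum_{\delta\lambda\le j\le M}\frac{v_{M-j}-v_{M+j}}j\ \ge\ \sum_{\delta\lambda\le j\le M}\frac1j-\frac{C\delta\lambda}{\delta\lambda}\ \ge\ \log\frac1\delta-C .$$

For small $\delta$ the last expression is at least $c\Lambda$, by Theorem 1. Therefore

$$R_n\ge c(\lambda/n+\Lambda^2\lambda^{-2\beta}),$$

and minimizing over $\lambda$ completes the proof.

To obtain the rate $n^{-2\beta/(2\beta+1)}$ for every $\beta$ from one sequence of penalties, it is natural to let the order grow with $n$. Suppose that $\nu_n\to\infty$ and $\log\nu_n=o(\log n)$. By Theorem 4, the operator $D^{\nu_n}$ then loses a factor of order $(\log\nu_n)^{2/(2\beta+1)}$, however $\lambda$ is chosen. The penalties of the same order furnished by Theorem 4 with $m_n=\lfloor\nu_n/2\rfloor$ attain the rate for every $\beta$, with only $\lambda$ depending on $\beta$. The conflict noted in [2] thus comes from demanding nearly all the saturation that a given order allows.
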